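# A simpler proof, under corrected assumptions, of the normal limit of empirical likelihood for heteroscedastic partially linear single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract** Fang, Liu and Lu state that the standardized empirical log-likelihood ratio, built from a kernel-estimated efficient score, is asymptotically normal in a heteroscedastic partially linear single-index model with $d=o(n^{1/5})$ parameters. We give a complete proof that needs no Lagrange multiplier equation, inverse-matrix expansion or martingale limit theorem. The printed assumptions contradict one another, so we use a consistent version, with normalized moments, smoothness along scalar indices and a nondegenerate score covariance. We add two conditions: a lower bound on the bandwidth of the variance estimator, and a conditional second moment bound near the endpoints of the index. Two examples show that the conclusion can fail if either is deleted.

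## 1 Introduction

We study independent and identically distributed observations from the model

$$Y_i=X_i^\top\beta+g(Z_i^\top\theta)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Here $X_i\in\mathbb R^p$, $Z_i\in\mathbb R^r$, and the link $g$ is unknown. Given the covariates, the error has mean zero and unknown variance $v(\eta_i)$, where $\eta_i$ is a known scalar function of $(X_i,Z_i)$. The first coordinate of $\theta$ equals one, which leaves $d=p+r-1$ parameters. Carroll et al. (1997) introduced such models, Zhu and Xue (2006) applied empirical likelihood to them, and Ma and Zhu (2013) constructed efficient estimators under heteroscedasticity.

The empirical likelihood of Owen (1990) was extended to growing dimension by Hjort et al. (2009) and Chen et al. (2009). Shen and Xu (2026) allow dimensions close to $n^{2/3}$ for known sub-Gaussian estimating functions. The closest general treatment is that of Peng and Schick (2013). They admit estimated constraints and control the Lagrange multiplier by deterministic inequalities, but their general theorems take the size of the estimation error as a hypothesis.

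Fang, Liu and Lu (2018), henceforth FLL, state a normal limit for model (1) as their Theorem 2.2. They bound and expand the multiplier, expand an inverse covariance matrix, and appeal to a martingale central limit theorem. The proof of this last step, their Lemma 5.4, is omitted. It is not routine, since each estimated score depends on the whole sample through three nested smoothers. We know of no complete earlier proof.

Our proof rests on three observations.

1. One least squares fit bounds the likelihood ratio from both sides and also establishes feasibility.
2. Away from the origin, the derivatives of the Euclidean norm have dimension-free bounds. On the square-root scale, Lindeberg replacement therefore gives the limit directly.
3. The estimated score is a sum of covariate differences with scalar coefficients. The smoothers need only scalar estimates and are never expanded into one another.

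The tools have earlier sources. The weights in the first step are those of Euclidean likelihood (Owen 2001). Duality is used by Hjort et al. (2009), and Namkoong (2026) pairs a feasible linear tilt with a dual bound. For Lindeberg's method see Chatterjee (2006), and for Gaussian approximation of squared norms see Xu et al. (2014). Pairwise representations of kernel statistics appear in Powell et al. (1989). Lemma A.3 is a discrete form of the Skorokhod integral bound (cf. Decreusefond and Halconruy 2017), and Chen et al. (2022) use leave-one-out stability in place of sample splitting.

The statement itself needs a correction. Assumption 9 of FLL requires $E\|XX^\top\|^4$ to stay bounded, while their Assumptions 1 and 7 give

$$E\|XX^\top\|^4=E\|X\|^8\ge\{\operatorname{tr}\operatorname{Var}(X)\}^4\ge (C_1p)^4\to\infty .$$

Read literally, the theorem is vacuous. We prove it for the same statistic and the same range of dimensions, under a consistent version of the assumptions and two added conditions, neither of which can be deleted.

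Section 2 defines the statistic and states the theorem. Section 3 gives the two counterexamples. The assumptions and all proofs are in the Appendix.

## 2 Methodology and main results

Everything is evaluated at the true value $(\beta_0,\theta_0)$. Put $T=Z^\top\theta_0$ and $U=(X^\top,Z_{-1}^\top)^\top$, where $Z_{-1}$ omits the first coordinate of $Z$. Define the leave-one-out weights

$$a_{ij}=\frac{K\{(T_i-T_j)/h_1\}}{\sum_{k\ne i}K\{(T_i-T_k)/h_1\}}\quad(j\ne i),\qquad a_{ii}=0,$$

and let $a'_{ij}$ be the derivative of $a_{ij}$ in $T_i$. Define $b_{ij}$ in the same way from $(\eta,h_2)$, and $c_{ij}$ from $(T,h_3)$. The estimators of FLL are

$$\hat g_i=\sum_j a_{ij}(Y_j-X_j^\top\beta_0),\qquad \hat g_i'=\sum_j a'_{ij}(Y_j-X_j^\top\beta_0),\qquad e_i=Y_i-X_i^\top\beta_0-\hat g_i,$$

$$\hat v_i=\sum_j b_{ij}e_j^2,\qquad \hat w_i=1/\hat v_i,\qquad \hat W_i=\sum_jc_{ij}\hat w_j .$$

With $D(x)=\operatorname{diag}(I_p,xI_{r-1})$, the estimated score is

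$$\hat\xi_i=e_i\hat w_iD(\hat g_i')\Big(U_i-\hat W_i^{-1}\sum_jc_{ij}\hat w_jU_j\Big).$$

Writing $U_{ij}=U_i-U_j$ gives the form that we use:

$$\hat\xi_i=e_i\sum_jc_{ij}\hat M_{ij}U_{ij},\qquad \hat M_{ij}=D(\hat g_i')\,\hat w_i\hat w_j/\hat W_i. \tag{2}$$

Only differences appear, so we centre $U$ from now on. The empirical log-likelihood ratio is

$$\tilde l=-2\log\sup\Big\{\prod_i n\pi_i:\ \pi_i\ge0,\ \sum_i\pi_i=1,\ \sum_i\pi_i\hat\xi_i=0\Big\}. \tag{3}$$

**Theorem 2.1** *Let $p,r\to\infty$ with $d=o(n^{1/5})$. Assume the moment, nondegeneracy, smoothness, kernel and bandwidth conditions C1–C5 of the Appendix. Assume also:*

**C6** $nh_2^2/d\to\infty$.

**C7** *At each endpoint of the support of $T$, either $g'$ vanishes, or the eigenvalues of $E(UU^\top\mid T,\eta)$ are uniformly bounded for $T$ in a fixed neighbourhood of that endpoint.*

*Then*

$$(2d)^{-1/2}(\tilde l-d)\xrightarrow{L}N(0,1).$$

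*Remark 1* FLL assume $h_2=O(n^{-1/5})$. If this means exact order, C6 is automatic. Indeed, it holds whenever $h_2\ge n^{-2/5}$. Condition C7 concerns endpoints where the bias of $\hat g$ has order $h_1$ instead of $h_1^2$.

*Remark 2* Definition (3) agrees with equation (9) of FLL; their (7) contains a stray $n\log n$. They leave $e_j$ undefined. We take the residual at the tested parameter, as the algorithm in their Section 4 indicates.

## 3 Two special cases: small bandwidths and concentration at an endpoint

Let $T$ be uniform on $[0,1]$ and $S$ a fair random sign. Let $\zeta$ be bounded, with mean 0, variance 1 and $E\zeta^3\ne0$. The first two coordinates of $Z$ are $T$ and $S$, and the other coordinates of $X$ and $Z$ are further fair signs. All these variables are independent. Take $p=r$, $\theta_0=(1,0,\dots,0)^\top$, and

$$g(t)=t,\qquad \eta=T+(1-S)/2,\qquad \varepsilon=v(\eta)^{1/2}S\zeta,\qquad K(x)=\tfrac{15}{16}(1-x^2)_+^2 .$$

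*Case 1.* Let $v\equiv1$, $p=\lfloor\log n\rfloor$, $h_1=n^{-1/5}$ and $h_2=h_3=n^{-3/4}$.

*Case 2.* Let $v(\eta)=2+\sin2\pi\eta$, $h_1=n^{-0.126}$, $h_2=n^{-0.2}$ and $h_3=n^{-0.205}$. Put $h_0=n^{-0.21}$ and $p=\lceil h_0^{-1/2}\rceil$. Replace the third coordinate of $Z$ by $z=h_0^{-1/2}S\,1\{T\le h_0\}$.

**Proposition 3.1** *Case 1 satisfies every hypothesis of Theorem 2.1 except C6, and Case 2 satisfies every hypothesis except C7. In both cases $\tilde l/d\to\infty$ in probability.*

Thus neither condition can be removed, although we do not claim that they are the weakest possible. The proof of Theorem 2.1 does not use this proposition.

## Appendix

Constants $C$ do not depend on $n$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $x^{\otimes2}=xx^\top$. Let

$$w=1/v(\eta),\quad W(t)=E(w\mid T=t),\quad H(t)=E(wU\mid T=t),\quad \tilde U=U-H(T)/W(T).$$

The covariance of the efficient score is $V=E[w\{D(g'(T))\tilde U\}^{\otimes2}]$.

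**Assumption C1** $\|EU^{\otimes2}\|\le C$, $E\|U\|^4\le Cd^2$, and $E(|\varepsilon|^{4+\gamma}\mid X,Z)\le C$ for some $\gamma>0$.

**Assumption C2** $C^{-1}\le v\le C$ and $\lambda_{\min}(V)\ge C^{-1}$.

**Assumption C3** The supports of $T$ and $\eta$ are fixed compact intervals, on which their densities are $C$-Lipschitz and lie in $[C^{-1},C]$. The first two derivatives of $g$ and $v$ are bounded by $C$. Also $\int (W'')^2\le C$ and $\int\|H''\|^2\le Cd$.

**Assumption C4** $K$ is a symmetric, continuously differentiable probability density that vanishes outside $[-1,1]$.

**Assumption C5** $nh_1^4\to\infty$, $nh_1^8\to0$ and $h_2,h_3=O(n^{-1/5})$. For $k=1,2,3$, the quantities $\log^2n/(nh_k)$, $h_1^4\log^2n/h_k$ and $\log^4n/(nh_1h_k)$ tend to zero.

C1 comes from Assumptions 1, 8 and 9 of FLL, with fourth moments normalized as they normalize that of the score. C2 comes from their Assumption 2, together with the eigenvalue bound used tacitly in their Lemmas 5.3 and 5.5. C3 is what we need from their Assumptions 3 and 4, reading supports as intervals and derivatives as taken along the index. C4 is their Assumption 5 for a density kernel, and C5 is their Assumption 6.

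Write $E_*$ for expectation given all covariates, and $|Y|_q=(E_*\|Y\|^q)^{1/q}$. Given the covariates, let $E_k$ integrate out $\varepsilon_k$, and put $\nabla_k=1-E_k$. The $\nabla_k$ are commuting orthogonal projections. If $Y^{(k)}$ is $Y$ with $\varepsilon_k$ resampled, then $|\nabla_kY|_2=2^{-1/2}|Y-Y^{(k)}|_2$.

We use three classical inequalities; see Boucheron et al. (2013) for the first two.

- *Bernstein.* For independent centred $y_j$ with $|y_j|\le M$, $P(|\sum y_j|>x)\le2\exp\{-x^2/(2\sum Ey_j^2+2Mx/3)\}$.
- *Efron–Stein.* $|Y-E_*Y|_2^2\le\sum_k|\nabla_kY|_2^2$.
- *Sobolev.* On $[0,1]$, $\sup(|\varphi|+|\varphi'|)\le C(\|\varphi\|_{L^2}+\|\varphi''\|_{L^2})$.

The first three lemmas do not involve the smoothers.

**Lemma A.1** *Let $l$ be the ratio (3) for vectors $x_1,\dots,x_n$ that span $\mathbb R^d$. Put $t_i=x_i^\top(\sum_jx_j^{\otimes2})^{-1}\sum_jx_j$ and $Q=\sum_it_i$. If $\max_i|t_i|\le1/2$, then $|l-Q|\le2\sum_i|t_i|^3$.*

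*Proof* The $t_i$ are the fitted values from regressing 1 on the $x_i$. Hence $\sum(1-t_i)x_i=0$ and $\sum t_i^2=Q$. The weights $(1-t_i)/(n-Q)$ are therefore feasible, and

$$l\le-2\sum\log(1-t_i)+2n\log(1-Q/n)\le-2\sum\log(1-t_i)-2Q .$$

For any feasible $\pi$ and any $\lambda$ with all $\lambda^\top x_i>-1$, the inequality $\log y\le y-1$ gives $\sum\log\{n\pi_i(1+\lambda^\top x_i)\}\le0$. Thus

$$l\ge2\sum\log(1+\lambda^\top x_i). \tag{4}$$

Choose $\lambda^\top x_i=t_i$. In both bounds, use $|2\log(1+t)-2t+t^2|\le2|t|^3$ for $|t|\le1/2$. □

**Lemma A.2** *Let $x_i$ be independent centred vectors whose covariances sum to $I_d$, and let $\mu$ be nonrandom. If $d\to\infty$, $\sum E\|x_i\|^3\to0$ and $\|\mu\|=o(d^{1/4})$, then $\|\sum x_i+\mu\|-\sqrt d\xrightarrow{L}N(0,1/2)$.*

*Proof* For Gaussian $x_i$, the squared norm is $\chi_d^2+o_p(\sqrt d)$, and the claim follows.

In general, let $\varphi$ be smooth with compact support. For large $d$, the function $x\mapsto\varphi(\|x+\mu\|-\sqrt d)$ vanishes where $\|x+\mu\|\le1$. Its third derivatives in unit directions are therefore bounded uniformly in $d$. Replace the $x_i$, one at a time, by independent centred Gaussian vectors $y_i$ with the same covariances. Taylor terms up to order two have equal expectations, so the total change is at most $C\sum E(\|x_i\|^3+\|y_i\|^3)$. This tends to zero, because $E\|y_i\|^3\le C(E\|y_i\|^2)^{3/2}\le CE\|x_i\|^3$. □

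**Lemma A.3** *If $v\le C$, then any square integrable vector functions $F_i$ of the sample satisfy*

$$\Big|\sum_i\varepsilon_iE_iF_i\Big|_2^2\le C\sum_i|F_i|_2^2+C\sum_{i,k}|\nabla_kF_i|_2^2 .$$

*Proof* Put $x_i=\varepsilon_iE_iF_i$. Then $x_i=\nabla_ix_i$ and $|x_i|_2\le C|F_i|_2$. For $k\ne i$,

$$E_*x_i^\top x_k=E_*(\nabla_kx_i)^\top\nabla_ix_k,\qquad |\nabla_kx_i|_2=|\varepsilon_iE_i\nabla_kF_i|_2\le C|\nabla_kF_i|_2 .$$

Sum over $i,k$ and apply the Cauchy–Schwarz inequality. □

From here to the end of the proof of Theorem 2.1, its hypotheses are in force. Put

$$s=n^{-1/4}+(nh_1^3)^{-1/2}+\{\log n/(nh_3)\}^{1/2},\qquad \tau=n^{-1/9}+(\sqrt n\,h_2)^{-1}.$$

By C5, C6 and the identity $ns^{10}=(nh_1^4s^2)(s^2/h_1)^4$,

$$nh_1^4s^2\to0,\qquad s^2/h_1\to0,\qquad s=o(n^{-1/10}),\qquad s+\tau=o(d^{-1/2}). \tag{5}$$

Write $v_i=v(\eta_i)$, $w_i=1/v_i$ and $\bar W_i=\sum_jc_{ij}W(T_j)$. Separate noise from bias by

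$$\nu_i=\sum_ja_{ij}\varepsilon_j,\quad \nu_i'=\sum_ja'_{ij}\varepsilon_j,\quad \delta_i=\hat g_i-g(T_i)=B_i+\nu_i,\quad \hat g_i'=\bar g_i'+\nu_i'.$$

Let $J_1$ contain the indices with $T_i$ within $h_1$ of an endpoint where $g'\neq0$. Let $J_2$ contain those with $\eta_i$ within $h_2$ of an endpoint, and $J_3$ those with $T_i$ within $h_3$ of an endpoint.

**Lemma A.4** *Let $(\omega,t,h)$ be any of $(a,T,h_1)$, $(b,\eta,h_2)$ and $(c,T,h_3)$. With probability tending to one, the following hold uniformly in the indices.*

1. *$\omega_{ij}\le C/(nh)$, $\sum_i\omega_{ij}\le C$, $|a'_{ij}|\le C/(nh_1^2)$, $\sum_j|a'_{ij}|\le C/h_1$ and $|J_k|\le Cnh_k$.*
2. *$|\sum_j\omega_{ij}(t_j-t_i)|$ is at most $h$. It is at most $C(h^2+n^{-1/2})$ if $t_i$ is farther than $h$ from the endpoints.*
3. *$|B_i|\le Ch_1$ and $|\bar g_i'|\le C$. Off $J_1$, $|B_i|\le Ch_1^2$ and $\bar g_i'=g'(T_i)+o(1)$.*
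4. *$|\sum_jc_{ij}w_j-\bar W_i|\le Cs$.*

*Moreover,*

$$\max_i(|\delta_i|+|\nu_i'|+|\hat v_i-v_i|)=o_p(\tau). \tag{6}$$

*Proof* Let $f$ be the density of $t$, and let $\psi$ be bounded and vanish outside $[-1,1]$. By Bernstein's inequality given $t_i$ and a union bound, with probability tending to one,

$$\frac1{nh}\sum_{j\ne i}\psi\Big(\frac{t_i-t_j}h\Big)=\int\psi(x)f(t_i-hx)\,dx+O\Big(\sqrt{\frac{\log n}{nh}}\Big)\quad\text{for all }i.$$

Take $\psi=1_{[-1,1]},K,xK,K',xK'$. The integral for $K$ is at least $(\inf f)/2$. At interior points, the last four integrals equal $f(t_i),0,0,-f(t_i)$ up to $O(h)$. This gives parts 1 and 2, and also $\sum_ja'_{ij}(T_j-T_i)\to1$ at interior points.

Part 3 follows from Taylor's formula. Here we use $\sum_ja'_{ij}=0$, $n^{-1/2}\le h_1^2$, and $g'(T_i)=O(h_1)$ within $h_1$ of a zero of $g'$. Part 4 is Bernstein's inequality given the $T_j$.

For (6), C1 permits truncation of all the errors at $n^{1/4}/\log n$. This changes their first two conditional moments by $O(n^{-1/2}\log^2n)$. Bernstein's inequality then gives, uniformly in $i$,

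$$|\nu_i|+|\nu_i'|=O_p(n^{-1/8}\log n),\qquad \sum_jb_{ij}(\varepsilon_j^2-v_j)=O_p\Big(n^{-1/4}\log n+\frac1{\sqrt n\,h_2\log n}\Big).$$

Finally, $|\sum_jb_{ij}v_j-v_i|\le Ch_2$ and $|\hat v_i^{1/2}-(\sum_jb_{ij}\varepsilon_j^2)^{1/2}|\le\max_j|\delta_j|$. □

We work on the event in parts 1–4, which depends only on the pairs $(T_i,\eta_i)$. When conditioning on $\mathcal T=(T_1,\dots,T_n)$, we use only those assertions that concern $\mathcal T$.

From now on, clip $\hat v_i$ to $[v_i-\tau,v_i+\tau]$ and $\hat g_i'$ to $[\bar g_i'-\tau,\bar g_i'+\tau]$. By (6), this leaves $\tilde l$ unchanged with probability tending to one. Put

$$M_{ij}=D(\bar g_i')\frac{w_iw_j}{\bar W_i},\quad \Delta_{ij}=\hat M_{ij}-M_{ij},\quad G_i=\sum_jc_{ij}M_{ij}U_{ij},\quad F_i=\sum_jc_{ij}\Delta_{ij}U_{ij}.$$

The matrices $M_{ij}$ and $\hat M_{ij}$ are bounded, $G_i$ depends only on the covariates, and (2) becomes

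$$\hat\xi_i=(\varepsilon_i-\delta_i)(G_i+F_i). \tag{7}$$

Upper bounds can be proved separately on the $X$ block and the $Z_{-1}$ block. In such bounds we may therefore treat $\Delta_{ij}$ as a scalar.

**Lemma A.5** *Let $\chi_{ij}=1_{J_2}(i)+1_{J_2}(j)+\sum_{k\in J_2}c_{ik}$, so that $\chi_{ij}\le3$ and $\sum_{i,j}c_{ij}\chi_{ij}\le Cnh_2$. Uniformly in $i,j$,*

$$|\Delta_{ij}|\le C(s+\tau),\qquad |\Delta_{ij}|_2\le C(s+h_2\chi_{ij}),\qquad |\Delta_{ij}|_4=o(h_1^{1/2}), \tag{8}$$

$$\sum_k|\nabla_k\Delta_{ij}|_2^2\le Cs^2,\qquad |\nabla_i\Delta_{ij}|_2\le C/(nh_2). \tag{9}$$

*Proof* Expanding fourth powers gives $|\nu_i|_4\le C(nh_1)^{-1/2}$ and $|\nu_i'|_4\le Cs$. In particular $|e_i|_4\le C$. Resampling $\varepsilon_k$ changes $e_j$ by $(I-a)_{jk}$ times the change in $\varepsilon_k$. It therefore changes $e_j^2$ by at most $C(I+a)_{jk}$ in $|\cdot|_2$.

Put $\Gamma=b(I+a)$. Then $|\nabla_k\hat v_i|_2\le C\Gamma_{ik}$, before or after clipping. Since $\hat M_{ij}$ is Lipschitz in the clipped quantities,

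$$|\nabla_k\Delta_{ij}|_2\le C\{|a'_{ik}|+\Gamma_{ik}+\Gamma_{jk}+(c\Gamma)_{ik}\}.$$

Both $\Gamma$ and $c\Gamma$ have row sums 2 and entries at most $C/(nh_2)\le Cs^2$. Also $a'_{ii}=0$ and $\sum_k(a'_{ik})^2\le Cs^2$. This proves (9).

For the unclipped $\hat v_i$, the Efron–Stein inequality gives $|\hat v_i-E_*\hat v_i|_2^2\le C/(nh_2)\le Cn^{-1/2}$. Moreover $E_*e_j^2=v_j+E_*\delta_j^2=v_j+O(n^{-1/4})$, so Lemma A.4(2) gives

$$|E_*\hat v_i-v_i|\le C\{n^{-1/4}+h_21_{J_2}(i)\}.$$

The clipped error is at most this bias plus $\min(1,|\hat v_i-E_*\hat v_i|)$. Its $|\cdot|_2$ norm is therefore at most $C\{s+h_21_{J_2}(i)\}$, and its $|\cdot|_4$ norm is $O(n^{-1/8})=o(h_1^{1/2})$. Now (8) follows from (5) and

$$|\Delta_{ij}|\le C\Big\{s+|\hat g_i'-\bar g_i'|+|\hat v_i-v_i|+|\hat v_j-v_j|+\sum_kc_{ik}|\hat v_k-v_k|\Big\}.\qquad\square$$

We need two elementary facts about matrices. If the $A_i$ are independent, possibly conditionally, then in the Frobenius norm

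$$E\Big\|\sum(A_i-EA_i)\Big\|_F^2\le\sum E\|A_i\|_F^2. \tag{10}$$

If $\rho_{ij}\ge0$ and $\rho_i=\sum_j(c_{ij}\rho_{ij}+c_{ji}\rho_{ji})$, then in the semidefinite order

$$\sum_{i,j}c_{ij}\rho_{ij}U_{ij}^{\otimes2}\le2\sum_i\rho_iU_i^{\otimes2}. \tag{11}$$

C1 and the bounded column sums of $c$ give the first estimate below. For the second, apply (10) given the covariates, then (11), and then (10) to $\sum U_i^{\otimes2}$:

$$\sum_{i,j}c_{ij}\|U_{ij}\|^4=O_p(nd^2),\qquad \Big\|\sum_{i,j}c_{ij}(1+\varepsilon_i^2)U_{ij}^{\otimes2}\Big\|=O_p(n). \tag{12}$$

In particular, $R_i=\sum_jc_{ij}\|U_{ij}\|$ satisfies $\sum R_i^4=O_p(nd^2)$, and $\|G_i\|+\|F_i\|\le CR_i$.

**Lemma A.6** *There is a vector $\mu$, depending only on $\mathcal T$, such that $\|\mu\|=o(d^{1/4})$ and*

$$\Big\|n^{-1/2}\sum_i(\hat\xi_i-\varepsilon_iG_i)-\mu\Big\|=o_p(1).$$

*Proof* By (7), there are three sums to bound.

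*The sum $\sum\varepsilon_iF_i$.* Write $F_i=E_iF_i+\nabla_iF_i$. By Lemma A.3, (8) and (9),

$$\Big|\sum\varepsilon_iE_iF_i\Big|_2^2\le C(s+\tau)^2\sum R_i^2=o_p(n).$$

By (9) and C6,

$$\Big|\sum\varepsilon_i\nabla_iF_i\Big|_1\le\frac{C}{nh_2}\sum R_i=O_p(\sqrt d/h_2)=o_p(\sqrt n). \tag{13}$$

*The sum $\sum\delta_iF_i$.* For scalars $y_{ij}$ and $\rho_{ij}>0$, the Cauchy–Schwarz inequality in each direction gives

$$\Big\|\sum c_{ij}y_{ij}U_{ij}\Big\|^2\le\Big(\sum c_{ij}\frac{y_{ij}^2}{\rho_{ij}}\Big)\Big\|\sum c_{ij}\rho_{ij}U_{ij}^{\otimes2}\Big\| .$$

First take $y_{ij}=(\nu_i+B_i1\{i\notin J_1\})\Delta_{ij}$ and $\rho_{ij}=1$. The second factor is $O_p(n)$ by (12). By (8) and (5), the first has conditional mean at most

$$Cn(nh_1)^{-1}o(h_1)+Cnh_1^4(s^2+h_2^3)=o(1).$$

Next sum over $i\in J_1$ only, with $y_{ij}=B_i\Delta_{ij}$ and $\rho_{ij}=h_1(s+h_2\chi_{ij})$. The first factor is $O_p(\rho)$, where

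$$\rho=\sum_{i\in J_1}\sum_jc_{ij}\rho_{ij}\le Cn(h_1^2s+h_1h_2^2)=o(\sqrt n).$$

For the second factor use (11), and then (10) given the pairs $(T_i,\eta_i)$. Only points within $h_1+h_3$ of an endpoint where $g'\ne0$ occur. Hence C7 bounds this factor by $C\rho+O_p(\sqrt n\,d\max\rho_{ij})$. This is $o_p(\sqrt n)$, because $\max\rho_{ij}=o(n^{-1/5})$. Thus $\|\sum\delta_iF_i\|=o_p(\sqrt n)$.

*The sum $\sum\delta_iG_i$.* For a unit vector $u$, C1 and C3 give $\|u^\top H\|_{L^2}\le C$ and $\|u^\top H''\|_{L^2}\le C\sqrt d$. Sobolev's inequality, rescaled to intervals of length $d^{-1/4}$, gives

$$\|H\|+\|H'\|\le C(d^{3/8}+d^{-1/8}\sqrt d)\le Cd^{3/8}. \tag{14}$$

Without rescaling it gives $|W'|\le C$. Now

$$m_i:=E(G_i\mid\mathcal T)=D(\bar g_i')\bar W_i^{-1}\sum_jc_{ij}\{H(T_i)W(T_j)-W(T_i)H(T_j)\}.$$

Expand the braces to first order in $T_j-T_i$. By C3, the remainder is $O(\sqrt d\,h_3^{3/2})$. Lemma A.4(2) therefore gives

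$$\|m_i\|\le C\{d^{1/2}n^{-3/10}+d^{3/8}n^{-1/5}1_{J_3}(i)\}=o(1).$$

Put $\mu=-n^{-1/2}\sum B_im_i$. Since $\sum|B_i|\le Cnh_1^2$, $|J_3|\le Cn^{4/5}$, $h_1=o(n^{-1/8})$ and $d=o(n^{1/5})$,

$$\|\mu\|\le C(n^{1/5}h_1^2d^{1/2}+n^{1/10}h_1d^{3/8})=o(d^{1/4}).$$

Given $\mathcal T$, two terms $M_{ij}U_{ij}$ are independent unless they share an index. The pairs containing any given index have total $c$-weight at most $C$. For $\mathcal T$-measurable $\alpha_i$, the Cauchy–Schwarz inequality thus gives

$$E\Big(\Big\|\sum_i\alpha_i(G_i-m_i)\Big\|^2\,\Big|\,\mathcal T\Big)\le C\sum_{i,j}\alpha_i^2c_{ij}E(\|U_{ij}\|^2\mid\mathcal T).$$

For $\alpha_i=B_i$, the right side is $O_p(ndh_1^2)=o_p(n)$. Taking $\alpha_i=a_{ik}$ and summing over $k$ gives

$$\Big|\sum_i\nu_iG_i\Big|_2^2\le C\sum_k\Big\|\sum_ia_{ik}G_i\Big\|^2\le Cn\max_i\|m_i\|^2+O_p(d/h_1)=o_p(n).$$

Hence $\|\sum\delta_iG_i+\sqrt n\,\mu\|=o_p(\sqrt n)$. □

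**Lemma A.7** *Let $V_n=n^{-1}\sum v_iG_i^{\otimes2}$ and $\Sigma_n=n^{-1}\sum\hat\xi_i^{\otimes2}$. Then $\lambda_{\min}(V_n)\ge C^{-1}$ with probability tending to one, and $\|V_n^{-1/2}\Sigma_nV_n^{-1/2}-I\|=o_p(d^{-1/2})$.*

*Proof* By Lemma A.4(4) and (14),

$$\|G_i-w_iD(\bar g_i')\tilde U_i\|\le C\Big[s\|U_i\|+\Big\|\sum_jc_{ij}\{w_jU_j-H(T_j)\}\Big\|+d^{3/8}h_3\Big].$$

The terms of the inner sum are independent and centred given $\mathcal T$. The average square of the right side is therefore $O_p(ds^2+dh_3^2)=o_p(1)$.

By conditional Jensen, $\tilde U$ inherits the bounds of C1, and those of C7 given $T$. So (10) gives $\|n^{-1}\sum\tilde U_i^{\otimes2}\|=O_p(1)$ and

$$\Big\|n^{-1}\sum_{i\notin J_1}w_i\{D(g'(T_i))\tilde U_i\}^{\otimes2}-V\Big\|=O_p(h_1+d/\sqrt n).$$

Discard the indices in $J_1$ from $V_n$, and use $\bar g_i'=g'(T_i)+o(1)$ on the rest. The first claim then follows from C2.

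Next, $\hat\xi_i-\varepsilon_iG_i=\sum_jc_{ij}(\varepsilon_i\Delta_{ij}-\delta_i\hat M_{ij})U_{ij}$. By (6), (8) and (12),

$$\Big\|n^{-1}\sum(\hat\xi_i-\varepsilon_iG_i)^{\otimes2}\Big\|=O_p\{(s+\tau)^2\}=o_p(1/d).$$

By (10), $\|n^{-1}\sum\varepsilon_i^2G_i^{\otimes2}-V_n\|=O_p(d/\sqrt n)=o_p(d^{-1/2})$. The triangle inequality in $\mathbb R^n$ now gives $(u^\top\Sigma_nu)^{1/2}=\{1+o_p(d^{-1/2})\}(u^\top V_nu)^{1/2}$, uniformly in $u$. □

### Proof of Theorem 2.1

*Proof* Given the covariates, the vectors $x_i=(nV_n)^{-1/2}\varepsilon_iG_i$ are independent and centred, and their covariances sum to $I_d$. Moreover,

$$\sum E_*\|x_i\|^3=O_p(d^{3/2}/\sqrt n)=o_p(1).$$

Apply Lemma A.2 conditionally, with shift $V_n^{-1/2}\mu$, along subsequences on which its hypotheses hold almost surely. With Lemma A.6, this gives

$$\Big\|(nV_n)^{-1/2}\sum\hat\xi_i\Big\|-\sqrt d\xrightarrow{L}N(0,1/2).$$

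By Lemma A.7, we may replace $V_n$ by $\Sigma_n$. The norm then equals $\sqrt Q$, where $Q$ and the $t_i$ are those of Lemma A.1 for the vectors $\hat\xi_i$. Hence $(Q-d)/\sqrt{2d}\xrightarrow{L}N(0,1)$.

Finally, $t_i^2\le Q\|\hat\xi_i\|^2/\{n\lambda_{\min}(\Sigma_n)\}$ and $\sum\|\hat\xi_i\|^4\le C\sum e_i^4R_i^4=O_p(nd^2)$. So $\sum t_i^4=O_p(d^4/n)=o_p(1)$, and Lemma A.1 applies with probability tending to one. Bounding cubes by squares and fourth powers, as Peng and Schick (2013) do, we obtain

$$|\tilde l-Q|\le2\Big(Q\sum t_i^4\Big)^{1/2}=o_p(\sqrt d).\qquad\square$$

### Proof of Proposition 3.1

*Proof* In both cases $\eta$ is uniform on $[0,2]$, $w=W(T)$, $H=0$, $\|EU^{\otimes2}-I\|\to0$ and $E\|U\|^4\le Cd^2$. The stated hypotheses follow by substitution.

Each coordinate $y_i$ of $\hat\xi_i$ satisfies $\sum y_i^2=O_p(n)$ and $\max|y_i|\le C\sqrt d$. Use (4) with $\lambda=\pm\sqrt{d/n}$ in that coordinate. It gives

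$$\tilde l\ge2\sqrt{d/n}\,\Big|\sum y_i\Big|-O_p(d).$$

It thus suffices to find a coordinate for which $|\sum y_i|/\sqrt{nd}\to\infty$ in probability. All uniform estimates of weighted averages below follow from Bernstein's inequality.

*Case 1.* Use the coordinate of $S$, and put $N=nh_2=n^{1/4}$. The errors are bounded, so (6) holds with $\tau=n^{-1/9}$. Lemma A.5 also holds, because $1/N\le s^2$ and $s+\tau=o(h_1^{1/2})$. Only (13) fails in the proof of Lemma A.6, so

$$\sum y_i=\sum\varepsilon_i\nabla_iF_i+O_p(\sqrt{nd}).$$

Here $G_i+F_i=\hat g_i'\hat w_i(S_i-\hat S_i)$, where $\hat S_i=\hat W_i^{-1}\sum_jc_{ij}\hat w_jS_j=o_p(1)$ uniformly.

Changing $\varepsilon_i$ to $\varepsilon_i'$ leaves $\hat g_i'$ fixed. It moves $\hat v_j$ by $b_{ji}\{(\varepsilon_i')^2-\varepsilon_i^2\}+o_p(1/N)$, which is too little to activate the clipping. Also $b_{ii}=0$ and $\partial\hat S_i/\partial\hat v_j=-c_{ij}\{S_j+o_p(1)\}$. Since $c_{ij}b_{ji}\ne0$ forces $S_j=S_i$, we have uniformly

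$$\varepsilon_i\nabla_iF_i=\bar g_i'(\zeta_i^3-\zeta_i)\sum_jc_{ij}b_{ji}+o_p(1/N).$$

The sums $\sum_jc_{ij}b_{ji}$ have exact order $1/N$. The $\bar g_i'$ are bounded and tend to 1 off $J_1$. By Chebyshev's inequality, $|\sum y_i|$ has exact order $n^{3/4}$, which exceeds the order of $\sqrt{nd}$.

*Case 2.* Use the coordinate of $z$. The proof of Lemma A.6 uses C7 only for $\sum_{i\in J_1}B_iF_i$, so

$$\sum y_i=-\sum_{i\in J_1}\sum_jc_{ij}B_i\Delta_{ij}(z_i-z_j)+O_p(\sqrt{nd}).$$

Only pairs with $T_i,T_j\le2h_3$ contribute. Since $h_3=o(h_2)$ and $h_2=o(h_1)$, uniformly for $T_i\le3h_3$ we have

$$B_i/h_1\to2\int_0^1xK(x)\,dx=\frac5{16},\qquad \bar g_i'\to1-4K(0)\int_0^1xK(x)\,dx=\frac{53}{128}.$$

The quantities $\nu_i$, $\nu_i'$, $\delta_i^2$, $\sum_jb_{ij}\varepsilon_jB_j$ and $\sum_jb_{ij}(\varepsilon_j^2-v_j)$ are $o_p(h_2)$ uniformly in all $i$. For $T_i\le3h_3$, the point $\eta_i$ is within $o(h_2)$ of the endpoint 0 if $S_i=1$, and is interior otherwise. As $v'(0)>0$, there is a constant $\kappa>0$ with

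$$\hat w_i/w_i=1-\kappa h_2(1+S_i)+o_p(h_2)\quad(T_i\le3h_3),$$

$$\hat W_i/\bar W_i=1-\kappa h_2+o_p(h_2)\quad(T_i\le2h_3).$$

For the contributing pairs, it follows that $B_i\Delta_{ij}=-\kappa'h_1h_2\{1+S_i+S_j+o_p(1)\}$ with $\kappa'>0$.

For $T_i\le h_0=o(h_3)$, we have uniformly $\sum_j(c_{ij}-c_{ji})S_j=o_p(1)$ and

$$\sum_jc_{ji}\to\int_0^1\frac{K(x)}{\int_{-1}^xK}\,dx=\log2 .$$

Also $\sum c_{ij}|z_i-z_j|=O_p(n\sqrt{h_0})$. Therefore

$$\sum_{i,j}c_{ij}\{1+S_i+S_j+o_p(1)\}(z_i-z_j)=(1-\log2)\sum_iz_i(1+S_i)+o_p(n\sqrt{h_0}).$$

The last sum is $n\sqrt{h_0}\{1+o_p(1)\}$. So $|\sum y_i|$ has exact order $nh_1h_2\sqrt{h_0}=n^{0.569}$, while $\sqrt{nd}$ has order $n^{0.5525}$. □
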